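# A Quantile Law for ℓ∞ Blind Separation of Lipschitz-Gaussian Sources from Linear-Size Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Geometric blind source separation rotates whitened observations to minimize the largest output magnitude in a window. This maximum is usually treated as a substitute for the ensemble supremum. We show that the minimization responds to a quantile instead. We consider $p$ sources, $\alpha p$ independent snapshots and exact whitening, with $\alpha$ fixed and $p\to\infty$. The source vector is a Lipschitz image of a Gaussian vector, so the sources may be dependent or unbounded. With high probability, a small rotation of any given unitary matrix brings all $p$ output peaks down to their quantiles at tail probability $1/\alpha$, and no unitary matrix has peaks below its own quantiles. For large $\alpha$, these statements hold up to powers of $\log\alpha$ in the probability and a small additive error. Neither loss depends on $p$.

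We derive three consequences for global minimizers, with real, symmetric, independent and identically distributed sources in this class.

1. Bounded signals in white Gaussian noise are separated to any fixed accuracy from $O(p)$ samples, at every noise level.
2. If a source lies within $x$ of its peak with probability of order $x^\kappa$, the error is $\alpha^{-1/\kappa}$ up to logarithms for large $\alpha$.
3. Bursty sources with a large, frequently attained crest factor $M$ and Lipschitz constant $e^{o(M^2)}$ pass from complete mixing to exact separation at $\alpha=e^{(1/2+o(1))M^2}$.

**Index Terms**—Blind source separation, bounded component analysis, crest factor, overlearning, quantile, sample complexity, unitary group.

## NOMENCLATURE

- $\mathbb F$: the real or the complex field.
- $A^H$, $A\circ B$: conjugate transpose and entrywise product.
- $\|A\|$, $\|A\|_F$, $\|A\|_{\max}$: spectral norm, Frobenius norm and largest entry modulus.
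- $e_j$: $j$th standard basis vector.
- w.h.p.: with probability tending to one as $p\to\infty$, all other parameters being fixed.

## I. INTRODUCTION

Blind source separation (BSS) recovers signals from unknown linear mixtures. For bounded sources, Erdogan [1] proposed choosing the unitary transformation of the whitened mixtures that has the smallest output peak. He proved that minimizing the ensemble supremum separates the sources. The working algorithm uses a finite window, whose maximum is assumed to reflect the supremum. The paper leaves open how long the window must be, treats noise by simulation, and ends by predicting difficulty for sources whose distributions tail off to zero.

All three issues concern what the finite-window criterion measures. Earlier work bears on this from three directions.

1) *Range and volume criteria:* These are studied in [2]–[5], and deterministic scattering conditions for exact identification are given in [6], [7]. Those conditions are sufficient ones. They do not describe the minimizer when they fail.

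2) *Extreme projections of samples:* A sample of size $\alpha p$ meets every half-space of probability somewhat above $1/\alpha$ [8], [9], which bounds peaks from below. On the other hand, optimized projections overlearn [10]. This is quantified in [11], [12] for a fixed number of projections of Gaussian data. Iterated clipping of a single vector underlies the computation of Kashin representations [13]. None of these results controls $p$ mutually orthogonal projections.

3) *Bounded orthonormal bases:* Complete bases with small peaks have been constructed in spaces of polynomials [14]–[16]. The absorption method used in [14], [15] mixes basis vectors and loses a constant factor in the peak. In BSS, mixing destroys separation, and a constant factor can exceed the gap between a separator and its competitors.

This paper proves a matching upper bound for all outputs at once, near any prescribed unitary matrix. It holds for independent snapshots of Lipschitz-Gaussian sources and windows of length proportional to $p$. To our knowledge, it gives the first two-sided description of the criterion in this regime. For independent sources, it also answers the three issues above.

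The obstacle is orthogonality. Lowering one output disturbs all the others, and one uncontrolled entry among $\alpha p^2$ spoils the cost. Two observations overcome this.

1) A random matrix with Gaussian-type concentration is the sum of a matrix with bounded entries and a matrix of very small spectral norm (Lemma 1).

2) A defect of small spectral norm can be cancelled by correlating it with a part of the data that has not been used yet. We therefore disclose the window at increasing precision, and spend each refinement on one Newton-type correction.

The first step is analyzed by leaving samples out, as in [17]. The gradual disclosure is in the spirit of stochastic localization [18].

Section II gives the setup, Section III states the quantile law, and Section IV constructs the rotation. Section V applies the law to three kinds of sources, and Section VI concludes. Proofs and cited tools are in the appendices.

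## II. NOTATION AND PRELIMINARIES

### A. Blind Source Separation Setup

We make the following assumptions.

1) The snapshots $s(1),\dots,s(\Omega)$ are independent copies of $s\in\mathbb F^p$, whose components have zero mean and unit variance. The window length is $\Omega=\lfloor\alpha p\rfloor$, with $\alpha\ge3$ fixed.

2) The sources are *Lipschitz-Gaussian*: $s$ is the image of a standard Gaussian vector, of any finite dimension, under an $L$-Lipschitz map. Here $L\ge1$ does not depend on $p$.

3) As in the model of [1], the whitened observations are $Hs(k)$ with $H$ unitary. A unitary separator $\Theta$ gives the overall map $G=\Theta^TH$.

Assumption 2 covers independent uniform or clipped Gaussian sources, and independent bounded signals with a common law in Gaussian noise. It also allows dependence. It excludes noise-free discrete sources.

The peak of output $i$ and the cost of [1, Problem 2] are
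$$f_i(G)=\max_{k\le\Omega}|\operatorname{Re}(Gs(k))_i|,\qquad f(G)=\max_i f_i(G).$$
The ensemble quantile of output $i$ is
$$q_i(G,\eta)=\min\{t\ge0:\ \mathbb P(|\operatorname{Re}(Gs)_i|>t)\le\eta\}.$$

### B. Conventions

The letter $C$ denotes a constant that may change between occurrences and is at most a fixed power of $2L$. Inequalities are asserted for all sufficiently large $p$.

We regard matrices as vectors in a real Euclidean space. A random matrix $N$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle A,N\rangle}\le e^{\sigma^2\|A\|_F^2/2}$ for every deterministic $A$. The term does not refer to kurtosis. A real-linear map multiplies $\sigma$ by at most its norm, and independent $\sigma$-sub-Gaussian columns form a $\sigma$-sub-Gaussian matrix.

## III. THE QUANTILE LAW

**Theorem 1:** Assume the setup of Section II-A, and put $\eta_+=40(\log\alpha)/\alpha$. There is a constant $C$ such that the following hold for every fixed $0<r\le1/C$, with $\Delta=Cr\sqrt{\log(\alpha/r)}$.

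a) W.h.p., $f_i(G)\ge q_i(G,\eta_+)$ simultaneously for all $G$ and $i$.

b) For each deterministic unitary $G$, w.h.p. there is a unitary $U$ with $\|U-I\|\le Cr$ and
$$f_i(UG)\le q_i(G,r^2/\alpha)+\Delta\qquad\text{for all }i.$$

c) Suppose the sources are real and i.i.d., with a fixed law that is an $L$-Lipschitz image of a Gaussian. If $t\ge0$ and $\mathbb E(|s_1|-t)_+^2\le r^2/\alpha$, then w.h.p. there is an orthogonal $U$ with $\|U-I\|\le Cr$ and $f(U)\le t+\Delta$.

Appendix I contains the proof. Part a) is the classical net theorem [8]. Parts b) and c) are the new statements.

Put $Q(\eta)=\inf_G\max_iq_i(G,\eta)$, with the infimum over unitary matrices. For large $\alpha$, the choice $r=1/\log\alpha$ gives, w.h.p.,
$$Q\Big(\frac{40\log\alpha}{\alpha}\Big)\ \le\ \min_Gf(G)\ \le\ Q\Big(\frac1{\alpha\log^2\alpha}\Big)+\frac C{\sqrt{\log\alpha}}.\tag{1}$$
Moreover, every minimizer $\hat G$ has $\max_iq_i(\hat G,\eta_+)$ at most the right side of (1).

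Geometrically, the criterion turns a box to fit a cloud of samples. The box has on the order of $p^2$ rotational parameters. The theorem says that they can remove almost that many protruding coordinates without creating appreciable new ones.

Real standard Gaussian data show the size of this effect. At each fixed $G$, the cost grows like $2\sqrt{\log p}$. By (1), its minimum is $\sqrt{2\log\alpha}$ up to a term that vanishes as $\alpha$ grows.

Since the theorem controls every output, it also applies to sums and products of peaks. The proof of b) uses only that $Gs$ is centered and Lipschitz-Gaussian with $\mathbb E\|Gs\|^2=p$. It therefore holds for nonunitary $G$ of bounded norm with this normalization, after enlarging $L$. The correction preserves $|\det G|$, as volume criteria require.

## IV. CONSTRUCTION OF THE ROTATION

For a matrix with $p$ rows and at most $\Omega$ columns, and $0<\delta\le1/2$, define the norm
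$$\|N\|_\delta=\min_{N=F+D}\max\Big\{\frac{\|F\|_{\max}}{\sqrt{\log(1/\delta)}},\ \frac{\|D\|}{\delta\sqrt\Omega}\Big\}.$$
For diagonal $\Lambda$, it satisfies
$$\|N\Lambda\|_\delta\le\|N\|_\delta\|\Lambda\|.\tag{2}$$

**Lemma 1:** If $N$ is $\sigma$-sub-Gaussian, then $\|N\|_\delta\le C\sigma$ with probability at least $1-2/\Omega$. The constant is absolute.

The proof is in Appendix II. The construction keeps the parts $F$ and cancels the parts $D$.

### A. Gradual Disclosure

Let $Z$ have columns $Gs(k)$, with $G=I$ in part c). Represent the underlying Gaussian vectors as the values at time one of independent Brownian motions. In part c), use a separate motion for each entry.

Let $h$ be a multiple of $r$, to be chosen later, with $h^2\le r\le h$. Put $h_l=h(2L)^{-l}$. Let $\mathcal F_l$ contain the motions up to time $1-h_l^2$, and set
$$Z_l=\mathbb E[Z\mid\mathcal F_l].$$
The columns of $Z_l$ are i.i.d., centered, $L$-Lipschitz images of standard Gaussians. Given $\mathcal F_l$, the columns of $Z_{l+1}-Z_l$ are independent, centered, $Lh_l$-Lipschitz images of standard Gaussians. The same holds for $Z-Z_l$.

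Write $z,z_l$ for corresponding columns. Conditioning at time $\tau$ multiplies the energy of the $n$th Hermite component by $\tau^n$, so $\mathbb E\|z_l\|^2\le(1-h_l^2)p$. Each real coordinate of $z-z_l$ has variance at most $L^2h_l^2$. Thus
$$h_l^2p\le\mathbb E\|z-z_l\|^2\le2L^2h_l^2p,\qquad d_l:=\mathbb E\|z_{l+1}-z_l\|^2\ge\tfrac12h_l^2p,\tag{3}$$
where the last inequality uses orthogonality of martingale increments.

### B. Clipping Step

Set $t_i=q_i(G,r^2/\alpha)+3Lh$ in part b), and $t_i=t$ in part c). Define the excess
$$\psi_i(x)=\operatorname{sign}(\operatorname{Re}x_i)\,(|\operatorname{Re}x_i|-t_i)_+.$$
Write $X=Z_0$, with columns $x_k$. Let $Y$ have columns $y_k=\mathbb E\psi(x_k)-\psi(x_k)$, and put
$$K_k=\frac{y_kx_k^H-x_ky_k^H-\Xi}p,\qquad \Xi=\mathbb E(y_kx_k^H-x_ky_k^H),\qquad K=\sum_kK_k.$$
Apart from centering, $K$ combines the tangent directions of the rank-one updates of [1] over all excessive entries. It is skew-Hermitian, so
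$$U_0=2(I-K/2)^{-1}-I$$
is unitary.

**Proposition 1:** W.h.p., $\|U_0-I\|\le Cr$ and $U_0Z_0=A_0+D_0$, where
$$|\operatorname{Re}(A_0)_{ik}|\le t_i+Cr\sqrt{\log(\alpha/r)},\qquad\|D_0\|\le C_1r^2\sqrt\Omega/\alpha.$$
The constants are of the type in Section II-B and do not depend on $h$.

### C. Correction Steps

Suppose $U_lZ_l=A_l+D_l$, with $U_l$ unitary and $U_l,A_l,D_l$ all $\mathcal F_l$-measurable. Set
$$V=U_l(Z_{l+1}-Z_l),\qquad B=D_l/d_l,\qquad W=VB^H-BV^H,\qquad U_{l+1}=e^WU_l.$$

**Proposition 2:** There is $\theta_0\in[1/C,1/3]$, independent of $h$, with the following property. Let $1/p<\theta\le\theta_0$ and $l\le5\log\log p$. Outside an event of probability $O(1/p)$, the bound
$$\|D_l\|\le\theta h_l^2\sqrt\Omega/\alpha\tag{4}$$
implies $\|U_{l+1}-U_l\|\le Ch_l$ and $U_{l+1}Z_{l+1}=A_{l+1}+D_{l+1}$, where
$$\|D_{l+1}\|\le\theta^{5/4}h_{l+1}^2\sqrt\Omega/\alpha,\qquad\|A_{l+1}-A_l\|_{\max}\le Ch_l\sqrt{\log\frac\alpha{\theta^2h_l}}.$$

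In both propositions we select the admissible decomposition with least $\|D\|_F$, which makes it measurable. The defect decreases superlinearly while the changes in $A_l$ are summable. This is why no factor of $\log p$ remains.

## V. EXAMPLES

In this section the sources are real, symmetric and i.i.d., with a law independent of $p$. A minimizer means a global minimizer of $f$ over the orthogonal group. The error of a unit row $u$ is
$$e(u)=\min_{j,\pm}\|u\pm e_j\|=\sqrt{2(1-\|u\|_\infty)}.$$
If every row has error below $1/\sqrt2$, the rows recover distinct sources. Appendix III proves the following results.

The first example concerns noise.

**Theorem 2:** Let $s_j=(b_j+\sigma n_j)/\sqrt{1+\sigma^2}$. Here the $b_j$ have any bounded symmetric law of unit variance, the $n_j$ are independent standard Gaussian noises, and $\sigma>0$. For every $\varepsilon>0$ there is $\alpha_0$ such that, for each fixed $\alpha\ge\alpha_0$, w.h.p. every row of every minimizer has error at most $\varepsilon$.

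This includes noisy pulse amplitude modulation. The cost of the true separator diverges with $p$, so comparison with that separator cannot prove the result. One needs the nearby matrix supplied by Theorem 1.

The second example quantifies the drawback predicted in [1].

**Theorem 3:** Let the source law be Lipschitz-Gaussian with peak $M<\infty$. Suppose that, for positive $c_1,c_2,\kappa$,
$$c_1x^\kappa\le\mathbb P(|s_1|>M-x)\le c_2x^\kappa,\qquad0<x\le M.$$
There are $c_3,c_4>0$, depending only on the law, such that for each sufficiently large fixed $\alpha$, w.h.p. every row $u$ of every minimizer satisfies
$$\frac{c_3\,\alpha^{-1/\kappa}}{(\log\alpha)^{1/\kappa+1/2}}\le e(u)\le c_4\Big(\frac{\log\alpha}\alpha\Big)^{1/\kappa}.$$

Densities proportional to $(M^2-x^2)^{\kappa-1}$ satisfy the assumptions. For sources with nonzero kurtosis, the benchmark rate of independent component analysis is $\alpha^{-1/2}$ [19]. Peak minimization is thus faster for $\kappa<2$ and slower for $\kappa>2$. The dividing case is a density that vanishes linearly at the edge.

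The last example shows that seeing each source's peak many times is not enough.

**Theorem 4:** Consider a family of unit-variance Lipschitz-Gaussian laws with peak (crest factor) $M\to\infty$, such that
$$\log L=o(M^2),\qquad\mathbb P(|s_1|=M)\ge e^{-o(M)}.$$
Fix $\beta,\varepsilon>0$ and let $\alpha=e^{\beta M^2/2}$. For each sufficiently large fixed $M$, the following hold w.h.p.

1) If $\beta>1$, the minimizers are exactly the signed permutation matrices.

2) If $\beta<1$, every entry of every minimizer has magnitude at most $\varepsilon$.

One such family is $s_1=M\operatorname{sign}(g)\min\{1,(|g|-a)_+\}$, with $g$ standard Gaussian and $a$ chosen to give unit variance. Here $L=M$, and for large $M$ the peak has probability at least $M^{-3}$. Each source therefore reaches its peak within polynomially many samples in $M$. Separation nevertheless requires $p\,e^{(1/2+o(1))M^2}$ samples.

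## VI. CONCLUSION

For independent snapshots of Lipschitz-Gaussian sources and windows proportional to $p$, peak minimization is governed by quantiles at tail probability about $p/\Omega$. For the i.i.d. source classes of Section V, this law shows that the criterion tolerates noise, locates the onset of the zero-tailing penalty, and gives the sharp exponent of the window length for bursty sources.

The results assume exact whitening and leave a gap of powers of $\log\alpha$ in the quantile level. They describe the criterion and its global minimizers. We make no claim that the subgradient iteration of [1] finds those minimizers.

## APPENDIX I
## PROOF OF THEOREM 1

Properties P1–P7 are stated in Appendix II.

### A. Proof of Part a)

Open half-spaces in $\mathbb F^p$ have VC dimension at most $d=2p+1$. By the net theorem [8], the probability that the window misses some half-space of probability at least $\eta_+/2$ is at most
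$$2(2e\Omega/d)^d\,2^{-\eta_+\Omega/4},$$
which tends to zero. The two half-spaces on which $\pm\operatorname{Re}(Gs)_i>f_i(G)$ contain no sample. Hence their total probability is at most $\eta_+$. ∎

### B. Estimates for the Clipping Step

Put $v=r/\sqrt\alpha$. Divide the columns into at most $\lceil\alpha\rceil$ blocks $J$, all of size $p$ except possibly a smaller last one. Write $x,y$ for generic corresponding columns of $X,Y$. Both matrices are $L$-sub-Gaussian by P1.

**Lemma 2:** We have $|\mathbb E\psi_i(x)|\le Cv$ and $\|\mathbb Eyx^H\|\le Cv$. W.h.p.,
$$\max_J\|Y_J\|\le Cv\sqrt p,\qquad\|YX^H-\mathbb EYX^H\|\le Crp.$$

*Proof in case b):* Abbreviate $q_i=q_i(G,v^2)$. Given $\mathcal F_0$, Chebyshev's inequality gives $|\operatorname{Re}(z-x)_i|\le2Lh$ with probability at least $3/4$. Therefore
$$\mathbb P(|\operatorname{Re}x_i|>q_i+2Lh)\le2v^2.\tag{5}$$
Cauchy–Schwarz now gives $|\mathbb E\psi_i(x)|\le Cv$.

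Let $\chi_{ik}$ be the indicator of $|\operatorname{Re}X_{ik}|>t_i$. The row sums of $\chi$ are binomial. By (5), their expected maximum is at most $Cv^2p$ within a block and $Cv^2\Omega$ in the whole window.

For the column sums, let $\phi_i(x)\in[0,1]$ rise linearly from zero to one as $|\operatorname{Re}x_i|$ passes from $q_i+2Lh$ to $t_i$. Then $\|\phi(x)\|$ has mean at most $v\sqrt{2p}$ and is $1/h$-Lipschitz in the Gaussian variables. A column sum is at most $\|\phi(x)\|^2$. By P1, the expected largest column sum is at most $Cv^2p$.

Let $\Gamma$ be a standard Gaussian matrix independent of $X$. Given the underlying Gaussian variables, the derivative of $X$ in an independent Gaussian direction is Gaussian with covariance at most $L^2I$. Replacing it by $L\Gamma$ can only increase the expectation of a convex function. Thus P6 and the almost-everywhere chain rule give
$$\mathbb E\|Y_J\|\le C\,\mathbb E\|\chi_J\circ\operatorname{Re}\Gamma_J\|,\tag{6}$$
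$$\mathbb E\|YX^H-\mathbb EYX^H\|\le C\,\mathbb E\|Y\Gamma^H\|+C\,\mathbb E\|(\chi\circ\operatorname{Re}\Gamma)X^H\|.\tag{7}$$

By P7 and the bounds on row and column sums, (6) is at most $C(v\sqrt p+\log^{3/2}p)\le Cv\sqrt p$. By P1, the same bound on $\|Y_J\|$ holds w.h.p. and in root mean square. Consequently $\mathbb E\|Y\|^2\le Cv^2\Omega$. For a full block,
$$p\|\mathbb Eyx^H\|\le\mathbb E\big(\|Y_J\|\|X_J\|\big)\le Cvp.$$

By P2, the first term of (7) is at most $C\sqrt p\,\mathbb E\|Y\|\le Crp$. For the second, put $N=(\chi\circ\operatorname{Re}\Gamma)X^H$. Given $X$,
$$\mathbb ENN^H=\operatorname{diag}_i\Big(\sum_k\chi_{ik}\|x_k\|^2\Big),\qquad\mathbb EN^HN=\sum_k\Big(\sum_i\chi_{ik}\Big)x_kx_k^H,$$
and the covariance of the entries of $N$ has norm at most $\|X\|^2$. We have $\mathbb E\max_k\|x_k\|^2\le Cp$ and $\mathbb E\|X\|^2\le C\Omega$. Hence P7 and Cauchy–Schwarz give
$$\mathbb E\|N\|\le Cv\sqrt{p\Omega}+C\sqrt\Omega\log^{3/2}p\le Crp.$$

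Finally, the gradient of $\|YX^H-\mathbb EYX^H\|$ in the Gaussian variables has norm at most $L(\|X\|+\|Y\|)$. Its variance is therefore $O(p)$ by P1, and Chebyshev's inequality finishes this case.

*Proof in case c):* Conditional Jensen gives $\mathbb E\psi_i(x)^2\le\mathbb E(|s_1|-t)_+^2\le v^2$. The coordinates are independent, so $\mathbb Eyx^T$ is diagonal. Both expectation bounds follow from Cauchy–Schwarz.

The entries of $Y$ are i.i.d. and centered, with variance at most $v^2$. Thus P4 bounds $\|Y_J\|$, and $\|Y\|\le Cv\sqrt\Omega$ w.h.p.

Each diagonal entry of $YX^T-\mathbb EYX^T$ exceeds $rp$ in magnitude with probability $O(p^{-2})$, by its fourth moment. For the off-diagonal part, apply P5 to the independent rows. The decoupled matrix has norm at most $2\|YX'^T\|$, where $X'$ is an independent copy of $X$. By P2, this is w.h.p. at most $C\sqrt p\,\|Y\|\le Crp$. ∎

### C. Proof of Proposition 1

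By Lemma 2 and P2, w.h.p.
$$\|K\|\le Cr,\qquad\|X_J\|\le C\sqrt p,\qquad\|K_k\|+\|K_J\|\le Cv\tag{8}$$
for all $k$ and $J$, where $K_J=\sum_{k\in J}K_k$. By (3), P1 and $h^2\le r$, also w.h.p.
$$\max_k\big|\|x_k\|^2/p-1\big|\le Cr.\tag{9}$$

Fix a block $J$ and put
$$K'=K-K_J,\qquad R=(I-K/2)^{-1},\qquad R'=(I-K'/2)^{-1}.$$
Both resolvents have norm at most one. Hence $\|U_0-I\|=\|KR\|\le Cr$, and likewise $\|R'-I\|\le Cr$. The matrix $R'$ is independent of the block, and we condition on it. Two applications of $R=R'+\frac12R'K_JR$ give
$$U_0X_J=X_J+2(R'-I)X_J+R'K_JR'X_J+\tfrac12R'K_JR'K_JRX_J.\tag{10}$$
By (8), the last term has spectral norm at most $Cv^2\sqrt p$.

Take $\delta=r/\alpha^2$. By Lemma 1, the second term of (10) has $\delta$-norm at most $Cr$. Column $k$ of the third term is
$$\sum_{j\in J\setminus\{k\}}R'K_jR'x_k+R'K_kR'x_k.\tag{11}$$

Apply P5, in the $\delta$-norm, to the matrix formed by the sums in (11). The decoupled columns are $R'(K_J-K_k)R'x_k'$. Given the original data and (8), they are independent and $Cv$-sub-Gaussian. By Lemma 1, this part has $\delta$-norm at most $Cv$ w.h.p.

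The last term of (11) equals
$$y_k+(R'-I)y_k+(a_k-1)R'y_k-c_kR'x_k-p^{-1}R'\Xi R'x_k,$$
where $a_k=x_k^HR'x_k/p$ and $c_k=y_k^HR'x_k/p$. By (9) and Lemma 2, $|a_k-1|\le Cr$ and $|c_k|\le Cv$. Apply Lemma 1 to the four sub-Gaussian matrices $(R'-I)Y_J$, $R'Y_J$, $R'X_J$ and $R'\Xi R'X_J$, and then use (2). This part differs from $Y_J$ by at most $Cr$ in $\delta$-norm.

Since $r\delta\sqrt\Omega\le v^2\sqrt p$, we have shown that w.h.p.
$$U_0X_J=X_J+Y_J+F_J+D_J,\qquad\|F_J\|_{\max}\le Cr\sqrt{\log(\alpha/r)},\qquad\|D_J\|\le Cv^2\sqrt p.$$
The number of blocks is fixed, so this holds for all of them together. Their concatenation satisfies
$$\|D_0\|^2\le\sum_J\|D_J\|^2\le Cv^4\Omega.$$
Finally, $|\operatorname{Re}(X+Y)_{ik}|\le t_i+Cv$ by the definition of $\psi$ and Lemma 2. ∎

### D. Proof of Proposition 2

Write $v_k,b_k$ for the columns of $V,B$. The norm $\|v_k\|$ does not involve $U_l$, and is a $2L$-Lipschitz function of standard Gaussian variables. By (3), $d_l\ge p/(\log p)^{O(1)}$. Thus P1 and P2 give, outside an event of probability $O(1/p)$,
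$$\max_k\big|\|v_k\|^2/d_l-1\big|\le p^{-1/3},\qquad\|Z_l\|+\|Z_{l+1}\|\le C\sqrt\Omega.\tag{12}$$

Condition on $\mathcal F_l$, assuming (4) and the bound on $\|Z_l\|$. Then $\|B\|\le2\theta/\sqrt\Omega$, and $V$ is $Lh_l$-sub-Gaussian. The $p\times p$ matrix $W$ is real-linear in $V$. By P2, except with exponentially small probability,
$$\|V\|\le Ch_l\sqrt\Omega,\qquad\|W\|\le C\theta h_l/\sqrt\alpha.$$
This bounds $\|U_{l+1}-U_l\|$. Since $W$ is skew-Hermitian, $\|e^W-I-W\|\le\|W\|^2/2$. Hence
$$U_{l+1}Z_{l+1}=A_l+D_l+V+WU_lZ_l+WV+D',\qquad\|D'\|\le C\theta^2h_l^2\sqrt\Omega/\alpha.\tag{13}$$

Take $\delta=\theta^2h_l/\alpha$. Both $V$ and $WU_lZ_l$ are $Ch_l$-sub-Gaussian, so Lemma 1 bounds their $\delta$-norms by $Ch_l$. With $W_k=v_kb_k^H-b_kv_k^H$, column $k$ of $WV$ is
$$(W-W_k)v_k+v_k(b_k^Hv_k)-b_k\|v_k\|^2.$$
We treat the three resulting matrices in turn.

1) We have $\|W-W_k\|\le2\|B\|\|V\|\le C\theta h_l$. After decoupling by P5, the columns are conditionally independent and $C\theta h_l^2$-sub-Gaussian. By Lemma 1, the first matrix has $\delta$-norm at most $Ch_l$.

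2) Since $|b_k^Hv_k|\le C\theta h_l$, inequality (2) gives the same bound for the second.

3) By (12), the third equals $-D_l$ up to a matrix of spectral norm at most $p^{-1/3}\|D_l\|\le\theta^{1/3}\|D_l\|$.

Thus $D_l$ cancels in (13). Split the terms of $\delta$-norm at most $Ch_l$ according to the definition of that norm. Add their entrywise bounded parts to $A_l$, and put everything else in $D_{l+1}$. This gives the stated bound on $A_{l+1}-A_l$, and
$$\|D_{l+1}\|\le C\theta^{4/3}h_l^2\sqrt\Omega/\alpha.$$
Choosing $\theta_0$ with $4L^2C\theta_0^{1/12}\le1$ yields the claim. Each estimate above fails with probability $O(1/p)$, uniformly in $l$ and $\theta$. ∎

### E. Proof of Parts b) and c)

Set $h=r\sqrt{C_1/\theta_0}$, taking $C_1\ge1$. Then $h^2\le r\le h$ when $r\le1/C$. Proposition 1 gives (4) with $l=0$ and $\theta=\theta_0$.

Apply Proposition 2 with $\theta_l=\theta_0^{(5/4)^l}$, stopping at the first $m$ with $\theta_m\le1/p$. Since $m\le5\log\log p$, all steps succeed w.h.p. The total entrywise change is at most
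$$Ch\sum_{l\ge0}2^{-l}\Big(\log\frac\alpha r+l\log(2L)+2\Big(\frac54\Big)^l\log\frac1{\theta_0}\Big)^{1/2}\le Cr\sqrt{\log(\alpha/r)}.$$
Also $\|U_m-I\|\le Cr$. It remains to examine
$$U_mZ=A_m+D_m+U_m(Z-Z_m).$$
We have $\|D_m\|_{\max}\le\sqrt\Omega/p\to0$. Given $\mathcal F_m$, the last term is $Lh_m$-sub-Gaussian, so w.h.p. its entries are at most $Ch_m\sqrt{\log p}$. This tends to zero because $2^m\ge(5/4)^m\ge\log p/\log(1/\theta_0)$.

Taking $U=U_m$, and absorbing $3Lh$ into $\Delta$ in part b), completes the proof. ∎

## APPENDIX II
## PROBABILISTIC TOOLS

Below, $c$ is an absolute constant, and $g,g',\Gamma$ are independent standard Gaussian vectors or matrices. The symbol $\|\cdot\|_*$ denotes an arbitrary norm.

**P1** (Gaussian concentration [20]). If $\Phi$ is $L$-Lipschitz, then $\Phi(g)-\mathbb E\Phi(g)$ is $L$-sub-Gaussian. For real, locally Lipschitz $\Phi$, we have $\operatorname{Var}\Phi(g)\le\mathbb E\|\nabla\Phi(g)\|^2$.

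**P2** (Net bound [21, Sec. 4.4]). A $\sigma$-sub-Gaussian $m\times n$ matrix has norm at most $c\sigma\sqrt{m+n}$, both in root mean square and with probability at least $1-2e^{-(m+n)}$.

**P3** (Talagrand's comparison theorem [21, Secs. 8.5–8.6]). If $N$ is 1-sub-Gaussian and $\|\cdot\|_*\le\varrho\|\cdot\|_F$, then
$$\mathbb P\big(\|N\|_*>c(\mathbb E\|\Gamma\|_*+u\varrho)\big)\le2e^{-u^2}.$$

**P4** (Independent entries). Let $A$ have i.i.d. centered real entries and at most $n$ rows and columns. Then $\mathbb E\|A\|\le c\sqrt n\,(\mathbb EA_{11}^4)^{1/4}$ [22]. If the entry law is fixed, with variance at most $v^2$ and finite fourth moment, then $\mathbb P(\|A\|\le3v\sqrt n)\to1$ as $n\to\infty$ [23].

**P5** (Decoupling [24]). For independent $\xi_j$, an independent copy $(\xi_j')$, and measurable vector-valued $F_{jk}$,
$$\mathbb P\Big(\Big\|\sum_{j\ne k}F_{jk}(\xi_j,\xi_k)\Big\|_*>u\Big)\le c\,\mathbb P\Big(c\Big\|\sum_{j\ne k}F_{jk}(\xi_j,\xi_k')\Big\|_*>u\Big).$$

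**P6** (Maurey–Pisier inequality [25]). For integrable, locally Lipschitz, vector-valued $\Phi$,
$$\mathbb E\|\Phi(g)-\mathbb E\Phi(g)\|_*\le\tfrac\pi2\,\mathbb E\|\Phi'(g)g'\|_*.$$

**P7** (Gaussian matrices [26]). Let $N$ be a centered Gaussian matrix with at most $p$ rows and columns, and let $\operatorname{Cov}N$ be the covariance of its entries. Then
$$\mathbb E\|N\|\le c\Big(\|\mathbb ENN^H\|^{1/2}+\|\mathbb EN^HN\|^{1/2}+\|\operatorname{Cov}N\|^{1/2}\log^{3/2}p\Big).$$

*Proof of Lemma 1:* Clip the real and imaginary parts of $\Gamma$ at $\lambda=\sqrt{8\log(1/\delta)}$. Their remainders are i.i.d. and centered, with fourth moment at most $ce^{-\lambda^2/2}=c\delta^4$. By P4, $\mathbb E\|\Gamma\|_\delta\le c$.

The two decompositions with $F=0$ or $D=0$ show that P3 applies with
$$\varrho=\min\big\{(\log(1/\delta))^{-1/2},\ (\delta\sqrt\Omega)^{-1}\big\}.$$
Considering $\delta\le\Omega^{-1/4}$ and $\delta>\Omega^{-1/4}$ separately gives $\varrho\le c/\sqrt{\log\Omega}$. Take $u=\sqrt{\log\Omega}$. ∎

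## APPENDIX III
## PROOFS OF THEOREMS 2–4

By Theorem 1a), w.h.p. every row $u$ of every minimizer satisfies
$$\mathbb P(|u^Ts|>\tau)\le\eta_+\qquad\text{whenever }\tau\ge\min f.\tag{14}$$
The probability in (14) is over a fresh snapshot. In Subsections A and B, constants may depend on the source law.

**Lemma 3:** Let the $b_j$ be i.i.d. and symmetric, with unit variance and peak $M<\infty$. For $0<\varepsilon<1$ there is $c>0$, independent of $p$, such that every unit $u$ satisfies $\mathbb P(u^Tb>M/2)\ge c$. If $\|u\|_\infty\le1-\varepsilon$, then also $\mathbb P(u^Tb>(1+\varepsilon)M)\ge c$.

*Proof:* Suppose one of these probabilities tends to zero along a sequence of unit vectors. By symmetry, take their coordinates nonnegative and decreasing. Pass to a coordinatewise limit $u$. By Lindeberg's theorem for the small coordinates, the sums converge in law to
$$\sum_ju_jb_j+\sqrt{1-\|u\|^2}\,g.$$
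The essential supremum of this limit is infinite if $\|u\|<1$. Otherwise it is $M\|u\|_1\ge M/\|u\|_\infty$. In either case it strictly exceeds the relevant threshold, which contradicts the portmanteau theorem. ∎

### A. Proof of Theorem 2

Scaling does not change the minimizers, so we work with $b+\sigma n$. Let $M$ be the peak of $b_1$.

We first check Assumption 2. Let $T$ be the increasing map that takes a standard Gaussian to $b_1+\sigma n_1$. It is smooth and odd, and $T(x)\ge\sigma x-M$. The hazard rate of $b_1+\sigma n_1$ at $y>M$ is at least $(y-M)/\sigma^2$. The Gaussian hazard rate at $x\ge0$ is at most $x+1$. Since $T'(x)$ is the latter rate divided by the former at $y=T(x)$, it is bounded.

Put $\lambda=\sqrt{2\log\alpha}$. Theorem 1b), with $G=I$ and $r=1/\log\alpha$, gives
$$\min f\le M+\sigma\lambda+o(1),$$
where $o(1)$ refers to $\alpha\to\infty$. If $\|u\|_\infty\le1-\varepsilon$, Lemma 3 gives, for large $\alpha$,
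$$\mathbb P\Big(u^T(b+\sigma n)>M+\sigma\lambda+\frac{\varepsilon M}2\Big)\ge c\,\mathbb P\Big(g>\lambda-\frac{\varepsilon M}{2\sigma}\Big)\ge\frac{e^{c'\lambda}}\alpha>\eta_+.$$
By (14), no minimizer has such a row. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### B. Proof of Theorem 3

*Upper bound.* We have $\min f\le f(I)\le M$. Let $u$ be a row of a minimizer. For large $\alpha$, (14) and Lemma 3 allow us to write it, up to signs and ordering, as $u=(u_1,w)$ with $u_1>0$ and $\rho=\|w\|\le1/4$.

Suppose $\rho>0$. If $s_1>M(1-\rho/4)$ and the other sources contribute more than $\rho M/2$, then
$$u^Ts>M\big[(1-\rho^2)(1-\rho/4)+\rho/2\big]\ge M.$$
By independence and Lemma 3, this has probability at least $c\rho^\kappa$. Thus (14) gives $c\rho^\kappa\le\eta_+$, and $e(u)\le\sqrt2\rho$ proves the bound.

*Lower bound.* Put $\gamma^\kappa=a/(\alpha\log\alpha)$ for a small constant $a$. Apply Theorem 1c) with
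$$t=M-\gamma,\qquad r^2=c_2\alpha\gamma^{2+\kappa}=c_2a\gamma^2/\log\alpha.$$
For large $\alpha$, we have $\log(\alpha/r)\le(2+1/\kappa)\log\alpha$. A sufficiently small $a$ therefore gives $\Delta\le\gamma/2$, so $\min f\le M-\gamma/2$.

Let $J_j=\{k:|s_j(k)|>M-\gamma/4\}$. By binomial concentration, w.h.p. $cp/\log\alpha\le|J_j|\le p$ for all $j$. Consider the source matrix restricted to the columns $J_j$. Its $j$th row is bounded by $M$, and its other rows are independent of $J_j$. By P2, w.h.p. all these submatrices have norm at most $c'\sqrt p$.

For any row $u$ of a minimizer, $|(u\pm e_j)^Ts(k)|\ge\gamma/4$ on $J_j$. Consequently
$$\|u\pm e_j\|\ge\frac{\gamma\sqrt{|J_j|}}{4c'\sqrt p}\ge\frac{c''\gamma}{\sqrt{\log\alpha}}$$
for every $j$ and both signs. ∎

###C. Proof of Theorem 4

In this subsection, $o(\cdot)$ refers to $M\to\infty$.

**Lemma 4:** Under the assumptions of Theorem 4, fix $0<\xi\le1$. Uniformly in $p$ and in unit vectors $u$, excluding $\pm e_j$ when $\xi=1$,
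$$\mathbb P(u^Ts>\xi M)\ge e^{-(\xi^2+o(1))M^2/2}.$$

*Proof:* Take $u\ge0$ and fix a small $\zeta>0$. Call a coordinate large if it is at least $\zeta^4/M$, and let $a$ be the sum of the large coordinates. Any $M/\zeta^4+1$ or fewer specified sources all equal $M$ with probability $e^{-o(M^2)}$.

If $a>\xi$, some set of at most that many large coordinates has sum above $\xi$. Put those sources at $M$. The remaining sum is nonnegative with probability at least $1/2$, which proves the claim in this case.

If $a\le\xi$, put all sources with large coordinates at $M$. Let $w$ be the rest of $u$ and $\rho=\|w\|$. Then $\rho^2\ge1-a^2$, and the exclusion of the axes ensures $\rho>0$. Since $a+\xi\rho^2\ge\xi$, it suffices to bound from below the probability of
$$\mathcal A=\{w^Ts>\xi M\rho^2\}.$$

Assume first that $\xi<1$ or $\rho\ge1/2$, so that $\rho$ is bounded away from zero. Exponentially tilt the remaining sources to have means $m_j=(1+\zeta)\xi Mw_j\le2\zeta^4$, and call their product law $\tilde{\mathbb P}$. Symmetry and Jensen's inequality give $\mathbb Ee^{\lambda s_j}\ge\cosh\lambda$. The relative entropy of the $j$th tilt is therefore at most
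$$\sup_\lambda(\lambda m_j-\log\cosh\lambda)\le(1+\zeta)m_j^2/2.$$
By Pinsker's inequality, each tilted second moment is at most $1+2\zeta^4M^2$. Chebyshev's inequality then gives $\tilde{\mathbb P}(\mathcal A)\ge1-O(\zeta^2)$ for large $M$. The data processing inequality yields
$$\log\frac1{\mathbb P(\mathcal A)}\le\frac{(1+\zeta)^3\xi^2M^2/2+\log2}{1-O(\zeta^2)}.$$
Letting $\zeta$ decrease proves these cases, and in particular the whole lemma for $\xi<1$.

If $\xi=1$ and $\rho<1/2$, apply the case $\xi=1/2$ to $w/\rho$, and note that $\rho M/2>M\rho^2$. ∎

If $\beta>1$, Lemma 4 gives $\mathbb P(u^Ts>M)>\eta_+$ for every unit $u$ other than a signed axis. Since $\min f\le M$, (14) forces every minimizer to be a signed permutation. All signed permutations have the same cost, which proves statement 1).

Now let $\beta<1$, and let $G$ be the orthogonal discrete cosine transform, whose entries are at most $\sqrt{2/p}$ in magnitude. Take $r=1/(CM)$, so that $\log(1/r)=o(M^2)$ and $\Delta=O(1)$. By the Berry–Esseen theorem, for large $p$,
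$$\max_iq_i(G,r^2/\alpha)\le\sqrt{2\log(\alpha/r^2)}+1.$$
Theorem 1b) gives $\min f\le(\sqrt\beta+o(1))M$.

Choose $0<\xi<\sqrt\beta$ with $\xi+\varepsilon(1-\xi)>\sqrt\beta$. Suppose a unit row $u$ has an entry of magnitude $a>\varepsilon$. Put that source at the peak of matching sign, and apply Lemma 4 to the normalized remainder if it is nonzero. With probability at least $e^{-(\xi^2+o(1))M^2/2}>\eta_+$,
$$u^Ts\ge\big(a+\xi\sqrt{1-a^2}\big)M\ge\big(\xi+\varepsilon(1-\xi)\big)M.$$
By (14), no minimizer has such a row. This proves statement 2). ∎

## REFERENCES

[1] A. T. Erdogan, "A simple geometric blind source separation method for bounded magnitude sources," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[2] D.-T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[3] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Netw.*, vol. 18, 2007.

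[4] S. Cruces, "Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[5] A. T. Erdogan, "On the convergence of symmetrically orthogonalized bounded component analysis algorithms for uncorrelated source separation," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[6] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[7] J. Hu and K. Huang, "Identifiable bounded component analysis via minimum volume enclosing parallelotope," in *Proc. ICASSP*, 2023.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[9] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, and H. Rauhut, "On the geometry of polytopes generated by heavy-tailed random vectors," *Commun. Contemp. Math.*, vol. 24, 2022.

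[10] J. Särelä and R. Vigário, "Overlearning in marginal distribution-based ICA: Analysis and solutions," *J. Mach. Learn. Res.*, vol. 4, 2003.

[11] P. J. Bickel, G. Kur, and B. Nadler, "Projection pursuit in high dimensions," *Proc. Natl. Acad. Sci.*, vol. 115, 2018.

[12] A. Montanari and K. Zhou, "High-dimensional projection pursuit: Outer bounds and applications to interpolation in neural networks," in *Proc. COLT*, 2022.

[13] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[14] J. Bourgain, "On uniformly bounded basis in spaces of holomorphic functions," arXiv:1506.05694, 2015.

[15] F. Gonçalves, J. P. Ferreira, and M. Radziwiłł, "Uniformly bounded orthonormal bases of homogeneous polynomials on the complex sphere," arXiv:2610.14160, 2026.

[16] P. Wang, F. Zhang, and Z. Zhu, "Rudin's problem on uniformly bounded homogeneous orthonormal bases," arXiv:2610.29946, 2026.

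[17] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

[18] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[19] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[22] R. Latała, "Some estimates of norms of random matrices," *Proc. Amer. Math. Soc.*, vol. 133, 2005.

[23] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, "On the limit of the largest eigenvalue of the large dimensional sample covariance matrix," *Probab. Theory Related Fields*, vol. 78, 1988.

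[24] V. H. de la Peña and S. J. Montgomery-Smith, "Decoupling inequalities for the tail probabilities of multivariate U-statistics," *Ann. Probab.*, vol. 23, 1995.

[25] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.

[26] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.
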